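\documentclass[a4paper]{article}

\usepackage{amsthm,mathtools,amssymb,natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{geometry}

\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Rm}[Lem]{Remark}
\newtheorem{Notation}[Lem]{Notation}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fg}{\mathfrak{g}}

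\begin{document}

\title{When the Long Time Limit of Diffusion Means\\ is an Extrinsic Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distribution on a curved space has several competing means. Among them are the diffusion means, the most likely starting points of a Brownian motion observed at time $t$. On spheres and real projective spaces they are known to approach the extrinsic mean set as $t\to\infty$. D\"usberg and Eltzner conjectured the same for every connected compact symmetric space whose isometric embedding of least dimension is unique. We determine all isometric embeddings of connected compact Riemannian manifolds for which this conclusion holds: they are the products of rescaled embeddings by an orthonormal basis of the first Laplace eigenspace. This covers the real, complex and quaternionic Grassmannians and the groups $SO(n)$, $SU(n)$ and $Sp(n)$. We also show that on every compact symmetric space the diffusion mean sets of every distribution converge in the Hausdorff metric. Finally, we disprove the conjecture. For $n\ge10$ we prove that the inclusion of $U(n)$ into the complex matrices is its unique smooth isometric embedding of least dimension, and we give two-point distributions whose diffusion means converge to a point other than the extrinsic mean.
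\end{abstract}

\section{Introduction}
\label{sec:intro}

On a curved sample space, no single location statistic inherits all properties of the Euclidean expected value. Following \cite{Frechet}, one may keep the property that the mean minimizes an expected squared distance. The geodesic distance then leads to the \textit{intrinsic mean set}, and the chordal distance of an embedding leads to the \textit{extrinsic mean set}, see \cite{HL} and \cite{BP}. One may instead keep the property that the mean is the maximum likelihood center of a Gaussian. With the heat kernel at time $t$ in place of the Gaussian, this leads to the \textit{diffusion mean set} of \cite{EHHS}.

These notions meet at the ends of the time axis. For $t\to0$, diffusion means approach intrinsic means, see \cite{EHHS} and the limit theorems of \cite{Cao}, which are uniform over short times. For $t\to\infty$, \cite{EHHS} proved that diffusion means on spheres approach extrinsic means, and \citet[Theorems~3.8 and~3.15]{DE} proved this for real projective spaces in the Veronese embedding. To our knowledge, no other spaces have been treated. In \citet[Conjecture~4.1]{DE} the same behavior is conjectured for each connected compact symmetric space which has, up to Euclidean isometries, only one smooth isometric embedding of least dimension.

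This article contains three results on the long time limit. First, Theorem~\ref{thm:class} lists all isometric embeddings of all connected compact Riemannian manifolds for which the limit always consists of extrinsic means. Up to products and congruence, they are the multiples of the map formed by an orthonormal basis of the first eigenspace. Real projective spaces are one case among many, see Corollary~\ref{cor:examples}.

Second, Theorem~\ref{thm:hausdorff} shows that on a compact symmetric space the diffusion mean sets of any distribution converge in the Hausdorff metric. This is new even for spheres and real projective spaces. There, the earlier results give only an inclusion if the extrinsic mean is not unique, and they leave open whether a limit exists.

Third, Theorem~\ref{thm:counter} shows that the conjecture is false. The counterexamples are the unitary groups $U(n)$ with $n\ge10$. Most of the work goes into verifying the hypothesis of the conjecture: by Theorem~\ref{thm:rigid}, $U(n)$ has no smooth isometric immersion into $\R^{2n^2-1}$ and, up to Euclidean isometries, only one into $\R^{2n^2}$.

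Our starting point, that only the first eigenspace survives in the likelihood, is the argument of \cite{EHHS} and \cite{DE}, and its general form is anticipated in the outlook of the latter. Maps built from eigenfunctions are classical, see \cite{Takahashi} and \cite{BBG}. Their relation to the standard embeddings of symmetric spaces is described by \cite{Ohnita} and \cite{EHQ}. The closest predecessors of Theorem~\ref{thm:rigid} are the rigidity theorem for $Sp(n)$ of \cite{AK07} and the work of \cite{Kaneda} on the classical groups. The latter concerns rigidity in the sense of \cite{Tanaka}, which compares only embeddings that are $C^3$-close to the inclusion. Our proof uses Cartan's flat bilinear forms as developed by \cite{Moore}, the restriction on kernels of the second fundamental form used by \cite{AK94}, and the farthest point argument of \cite{Tompkins}.

\section{Preliminaries}
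\label{sec:prelim}

Throughout, $\M$ is a connected compact Riemannian manifold of positive dimension without boundary, and $X$ is a random variable with values in $\M$. Immersions and embeddings are smooth. Two maps from $\M$ into Euclidean spaces are \emph{congruent} if they differ by an isometry between the affine hulls of their images.

\begin{Def}[Diffusion means and extrinsic means] \citep{EHHS,BP}
Let $p(x,y,t)$ be the heat kernel of $\frac12\Delta$ on $\M$, and let $\Phi:\M\to\R^N$ be continuous. With $L_t(y):=\E[-\ln p(X,y,t)]$, the \emph{diffusion $t$-mean set} and the \emph{extrinsic mean set} of $X$ are
\[
E_t(X):=\argmin_{y\in\M}L_t(y),\qquad E^\Phi(X):=\argmin_{y\in\M}\E\big[|\Phi(X)-\Phi(y)|^2\big].
\]
\end{Def}

Equivalently, $E^\Phi(X)$ consists of the points $y$ for which $\Phi(y)$ is nearest to $\E[\Phi(X)]$. If $\Phi$ is an embedding and $\E[\Phi(X)]$ lies in a thin tubular neighborhood of $\Phi(\M)$, there is exactly one such point and the minimum is nondegenerate.

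\begin{Notation}
Let $0<\lambda_1<\lambda_2<\dots$ be the distinct nonzero eigenvalues of $-\frac12\Delta$, with multiplicities $N_l$. Let the components of $\Psi_l:\M\to\R^{N_l}$ form an orthonormal basis of the $l$-th eigenspace, for the volume measure normalized to mass one. We call $\Psi=\Psi^\M:=\Psi_1$ the \emph{first eigenmap} and put
\[
F_X(y):=\langle\E[\Psi(X)],\Psi(y)\rangle .
\]
\end{Notation}

\begin{Thm}[Heat kernel expansion] \citep{Chavel}\label{thm:heat}
For all $t>0$,
\[
\vol(\M)\,p(x,y,t)=1+\sum_{l\ge1}e^{-\lambda_lt}\langle\Psi_l(x),\Psi_l(y)\rangle ,
\]
and $\sum_le^{-\lambda_lt}\|\Psi_l\|_{C^k}^2<\infty$ for every $k$.
\end{Thm}

It remains to fix the notion of limit and to name the property that we want to characterize.

\begin{Def}[Long time limit]
Let $E_\infty(X)$ be the set of limits of all convergent sequences $y_k\in E_{t_k}(X)$ with $t_k\to\infty$. An isometric embedding $\Phi$ is \emph{compatible} if $E_\infty(X)\subseteq E^\Phi(X)$ for every $X$.
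\end{Def}

By compactness, $E_\infty(X)$ is never empty. It contains the sets $E_\infty^{lower}(X)$ and $E_\infty^{upper}(X)$ of \citet[Definition~2.6]{DE}, which are the intersections of the lower and of the upper Kuratowski limits over all sequences $t_k\uparrow\infty$. If $E_t(X)$ converges in the Hausdorff metric, all three sets equal the limit.

\section{Convergence of Diffusion Means on Compact Manifolds}
\label{sec:conv}

We first isolate the leading term of the likelihood. We then prove convergence of the mean sets on symmetric spaces, and finally determine the compatible embeddings.

\subsection{The Leading Term of the Likelihood}

\begin{Lem}\label{lem:lead}
Let $\delta:=\min(\lambda_1,\lambda_2-\lambda_1)$ and $F_{X,t}:=e^{\lambda_1t}(\ln\vol(\M)-L_t)$. Then $\|F_{X,t}-F_X\|_{C^2}=O(e^{-\delta t})$ as $t\to\infty$, uniformly in $X$.
\end{Lem}
\begin{proof}
Put $r_t:=\vol(\M)p(\cdot,\cdot,t)-1$. By Theorem~\ref{thm:heat},
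\[
r_t(x,y)=e^{-\lambda_1t}\langle\Psi(x),\Psi(y)\rangle+O(e^{-\lambda_2t})
\]
in the Banach algebra $C^2(\M\times\M)$. Hence $\ln(1+r_t)=r_t+O(e^{-2\lambda_1t})$ in the same norm. The claim follows from $F_{X,t}(y)=e^{\lambda_1t}\E[\ln(1+r_t(X,y))]$.
\end{proof}

\begin{Thm}\label{thm:lead}
For every $X$ the following holds.
\begin{enumerate}[1)]
\item $E_\infty(X)\subseteq\argmax F_X$.
\item If $F_X$ has a unique maximizer $\mu$ and this maximum is nondegenerate, then $E_t(X)$ is a single point $\mu_t$ for large $t$, and $d(\mu_t,\mu)=O(e^{-\delta t})$.
\item If $\M$ is homogeneous, or if a multiple of $\Psi$ is an isometric immersion, then $|\Psi|$ is constant and $\argmax F_X=E^\Psi(X)$.
\end{enumerate}
\end{Thm}
\begin{proof}
Since $E_t(X)=\argmax F_{X,t}$ and $F_{X,t}\to F_X$ uniformly, 1) holds. In case 2), there are a coordinate ball around $\mu$ and a $c>0$ such that, for large $t$, the ball contains $E_t(X)$ and the Hessian of $F_{X,t}$ is at most $-c$ on it. So the maximizer is unique, and $c|\mu_t-\mu|\le|\nabla F_{X,t}(\mu)|=O(e^{-\delta t})$ in these coordinates.

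The function $|\Psi|$ is invariant under isometries, so it is constant if $\M$ is homogeneous. If a multiple of $\Psi$ is an isometric immersion, then $\Delta\Psi=-2\lambda_1\Psi$ is a normal vector, so $d|\Psi|^2=0$, as observed by \cite{Takahashi}. In both cases $\E[|\Psi(X)-\Psi(y)|^2]=2|\Psi|^2-2F_X(y)$.
\end{proof}

\subsection{Hausdorff Convergence of Diffusion Mean Sets}

If $F_X$ has several maximizers, terms of arbitrarily high order may decide between them. On symmetric spaces we can nevertheless exclude oscillation. We use that the real field with restricted analytic functions and the exponential function, $\R_{\mathrm{an},\exp}$, is o-minimal \citep{DMM}. In particular, a function on a half line which is definable in this structure is eventually monotone \citep[Chapter~3]{vdD}.

\begin{Thm}\label{thm:hausdorff}
Let $\M$ be a connected compact symmetric space. For every $X$, the sets $E_t(X)$ converge in the Hausdorff metric as $t\to\infty$. The limit is the nonempty set
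\[
E_\infty^{lower}(X)=E_\infty^{upper}(X)=E_\infty(X)\subseteq E^\Psi(X).
\]
\end{Thm}
\begin{proof}
We first find $\beta_1,\dots,\beta_k>0$ such that each eigenvalue has the form $\lambda_l=\langle\beta,m_l\rangle$ with $m_l\in\mathbb{N}_0^k$. A finite Riemannian cover of $\M$ is a product of a flat torus and irreducible symmetric spaces of compact type, so it suffices to do this for each factor. On an irreducible factor, Freudenthal's formula expresses the eigenvalues, up to a common factor, as rational numbers with bounded denominators. On the torus, the eigenvalues are the values of a positive definite quadratic form on $\mathbb{Z}^d$. This form lies in the interior of a simplex of positive definite forms with rational vertices. It is therefore a positive combination of finitely many positive definite integral forms.

Let $G$ be the identity component of the isometry group and $\fg$ its Lie algebra. Fix $y_0\in\M$ and a closed ball $B\subset\fg$ with $\exp B=G$. Then $\eta:B\to\M$, $\eta(A):=\exp(A)y_0$, is continuous and onto. We have $|\Psi_l|^2=N_l$ and $\Psi_l(\eta(A))=\exp(\rho_l(A))\Psi_l(y_0)$, where the matrix $\rho_l(A)$ describes differentiation along the Killing field of $A$ on the $l$-th eigenspace. On that space $\|\nabla\varphi\|_{L^2}^2=2\lambda_l\|\varphi\|_{L^2}^2$, so $\|\rho_l(A)\|\le C|A|\sqrt{\lambda_l}$. Consider
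\[
R(x,A,\zeta):=\sum_{l\ge1}\zeta^{m_l}\,\Psi_l(x)^T\exp(\rho_l(A))\Psi_l(y_0)
\]
for $A$ in a bounded complex neighborhood of $B$ and $\zeta\in\C^k$ with $|\zeta_j|<e^{-\beta_jT}$. The $l$-th term is bounded by $N_l\exp(-\lambda_lT+C'\sqrt{\lambda_l})$, and for large $T$ these bounds sum to at most $\frac12$. Thus $H(A,\zeta):=\E[\ln(1+R(X,A,\zeta))]$ is holomorphic on this domain, and its restriction to $B\times\prod_j[0,e^{-\beta_j(T+1)}]$ is definable. For $t\ge T+1$,
\[
B_t:=\eta^{-1}(E_t(X))=\argmax_{A\in B}H(A,e^{-\beta_1t},\dots,e^{-\beta_kt}).
\]
So for each $A\in B$ the bounded function $t\mapsto\operatorname{dist}(A,B_t)$ is definable in $\R_{\mathrm{an},\exp}$, and hence converges. These functions are $1$-Lipschitz in $A$, so the convergence is uniform on $B$. This means that $B_t$ is Cauchy, and thus convergent, in the Hausdorff metric. Then $E_t(X)=\eta(B_t)$ converges as well. The inclusion follows from Theorem~\ref{thm:lead}.
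\end{proof}

\begin{Rm}
The inclusion can be strict. If $X$ is uniform on the two poles of $\mathbb{S}^2$, every point is an extrinsic mean. But $L_t(y)=\ln(4\pi)+\frac92e^{-2t}y_3^2+O(e^{-3t})$, so by rotational symmetry the limit is the equator.
\end{Rm}

\subsection{Classification of Compatible Embeddings}

We need a criterion for a submanifold to be a product.

\begin{Lem}\label{lem:product}
Let $\N$ be a connected compact submanifold of an orthogonal sum $V_1\oplus V_2$. If the projection onto $V_1$ maps each tangent space of $\N$ into itself, then $\N=\N_1\times\N_2$ with connected compact submanifolds $\N_j\subset V_j$.
\end{Lem}
\begin{proof}
The rank $r_j$ of the projection onto $V_j$ on a tangent space equals its trace there. It is therefore constant, and $r_1+r_2=\dim\N$. By the rank theorem, $\N$ is locally a product $U_1\times U_2$ of submanifolds of dimensions $r_1$ and $r_2$. In particular, the nonempty slices $\{a:(a,b)\in\N\}$ are compact $r_1$-manifolds.

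Let $\N_1$ be a component of one slice, and let $\N_2:=\{b:\N_1\times\{b\}\subset\N\}$. Then $\N_1\times\N_2$ is closed in $\N$. For $b\in\N_2$, the manifold $\N_1$ is open in the slice of $b$, since the dimensions agree. The germ of $U_2$ at $b$ is locally constant along $\N_1\times\{b\}$, hence constant. By compactness, $\N_1\times U_2$ is a neighborhood of $\N_1\times\{b\}$ in $\N$ if $U_2$ is small. So $\N_2$ is a submanifold, and $\N_1\times\N_2$ is also open in $\N$.
\end{proof}

\begin{Thm}\label{thm:class}
Let $\M$ be a connected compact Riemannian manifold and $\Phi:\M\to\R^N$ an isometric embedding. The following are equivalent.
\begin{enumerate}[1)]
\item $\Phi$ is compatible.
\item $E_\infty(X)\subseteq E^\Phi(X)$ for every $X$ with finitely many values.
\item $\M$ is a Riemannian product $\M_1\times\dots\times\M_r$ with $r\ge1$, and there are $c_1,\dots,c_r>0$ such that $\Phi$ is congruent to $c_1\Psi^{\M_1}\times\dots\times c_r\Psi^{\M_r}$.
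\end{enumerate}
\end{Thm}
\begin{proof}
The heat kernel of a product is the product of the heat kernels. So for a product embedding $\Phi=\Phi_1\times\dots\times\Phi_r$ and $X=(X_1,\dots,X_r)$,
\begin{equation}\label{eq:prod}
E_t(X)=\prod_jE_t(X_j),\qquad E^\Phi(X)=\prod_jE^{\Phi_j}(X_j).
\end{equation}
Together with Theorem~\ref{thm:lead}, this shows that 3) implies 1). Clearly 1) implies 2).

We prove that 2) implies 3) by induction on $\dim\M$. We may assume that $\int_\M\Phi=0$ and that $\Phi(\M)$ spans $\R^N$. Fix $y\in\M$ and define $\xi,\zeta:\M\to T_y\M$ by
\[
\xi(x):=d\Phi_y^T(\Phi(x)-\Phi(y)),\qquad\zeta(x):=d\Psi_y^T\Psi(x).
\]
Let $\nu$ be a finitely supported probability measure with $\int\xi\,d\nu=0$, and let $X$ have the law $(1-\varepsilon)\delta_y+\varepsilon\nu$. Then $\E[\Phi(X)]-\Phi(y)$ is a normal vector at $y$ of length $O(\varepsilon)$, so $E^\Phi(X)=\{y\}$ for small $\varepsilon$. By 2), the nonempty set $E_\infty(X)$ equals $\{y\}$. By Theorem~\ref{thm:lead}, $y$ is a critical point of $F_X$, that is,
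\[
(1-\varepsilon)\zeta(y)+\varepsilon\int\zeta\,d\nu=0 .
\]
As this holds for all small $\varepsilon$, we get $\int\zeta\,d\nu=0$.

Consequently, the convex cone generated by the pairs $(\xi(x),\zeta(x))$ meets $\{0\}\times T_y\M$ only in the origin. It projects onto the first factor, because $\xi(y)=0$ and $d\xi_y=\mathrm{id}$. If it contains $(a,b)$ and $(a,b')$, then adding an element $(-a,b'')$ of the cone gives $b=-b''=b'$. So the cone is the graph of an additive, positively homogeneous, and hence linear map $B_y$. Thus $\zeta=B_y\xi$. Integrating over $\M$ gives $B_yd\Phi_y^T\Phi(y)=0$, and therefore
\begin{equation}\label{eq:score}
d\Psi_y^T\Psi(x)=B_y\,d\Phi_y^T\Phi(x)\qquad\text{for all }x,y\in\M .
\end{equation}

The images of the maps $d\Psi_y$ together span $\R^{N_1}$, since no nonzero first eigenfunction is constant. So \eqref{eq:score} shows that $\Psi=A\Phi$ for a linear map $A\ne0$. Inserting this into \eqref{eq:score} and transposing, we obtain $A^TA\,d\Phi_y=d\Phi_yB_y^T$. Hence $A^TA$ preserves every tangent space of $\Phi(\M)$.

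If $A^TA$ is a multiple of the identity, then $\Phi$ is congruent to a multiple of $\Psi$. Otherwise, the projection onto one eigenspace of $A^TA$ is a polynomial in $A^TA$, and Lemma~\ref{lem:product} shows that $\Phi$ is a product of two isometric embeddings. Both factors have positive dimension, because $\Phi(\M)$ lies in no affine hyperplane. By \eqref{eq:prod} and compactness of the other factor, each of them satisfies 2). The induction hypothesis completes the proof.
\end{proof}

To apply the theorem one needs to know the first eigenspace. The following facts are classical consequences of the Cartan--Helgason theorem and Freudenthal's formula, see \cite{Takeuchi}, \cite{Ohnita} and \cite{EHQ}. For $\mathbb{F}=\R,\C,\mathbb{H}$ and $0<k<n$, regard the Grassmannian $\mathrm{Gr}_k(\mathbb{F}^n)$ as the set of Hermitian projection matrices of rank $k$, with the induced metric. Its first eigenspace consists of the functions $y\mapsto\operatorname{Re}\tr(Ay)$ with $A$ Hermitian and traceless. On $SO(n)$ with $n\ge3$, on $SU(n)$ with $n\ge2$ and on $Sp(n)$, the first eigenspace is spanned by the real coordinates of the matrix entries. On $\mathrm{Spin}(n)$ with $n\ge9$, it is pulled back from $SO(n)$.

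\begin{Cor}\label{cor:examples}
\begin{enumerate}[1)]
\item An irreducible compact symmetric space has a compatible embedding if and only if $\Psi$ is injective. This embedding is then congruent to a multiple of $\Psi$. In particular, $\mathrm{Spin}(n)$ has none for $n\ge9$.
\item The matrix embeddings of $\mathrm{Gr}_k(\mathbb{F}^n)$, $SO(n)$, $SU(n)$ and $Sp(n)$ are compatible. On these spaces $E_t(X)$ converges in the Hausdorff metric to a subset of
$\argmax_y\operatorname{Re}\tr(\E[X]^*y)$.
\end{enumerate}
\end{Cor}
\begin{proof}
An irreducible space is not a Riemannian product. The tensor $d\Psi^Td\Psi$ is nonzero and invariant, so by Schur's lemma a multiple of $\Psi$ is an isometric immersion. Thus 1) follows from Theorem~\ref{thm:class}. In 2), the centered embedding is equivariant, spans an irreducible real module, and its coordinates span the first eigenspace. By Schur's lemma it is congruent to a multiple of $\Psi$. Now apply Theorems~\ref{thm:class} and~\ref{thm:hausdorff}.
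\end{proof}

The case $\mathrm{Gr}_1(\R^{m+1})=\mathbb{RP}^m$ contains the main theorem of \cite{DE}.

\section{Diffusion Means on Unitary Groups}
\label{sec:unitary}

We give $U(n)$ the bi-invariant metric induced by the inclusion $\iota$ into $\C^{n\times n}=\R^{2n^2}$, with the inner product $\operatorname{Re}\tr(A^*B)$. It is a connected compact symmetric space. To show that it satisfies the hypothesis of the conjecture, we first solve the Gauss equation at a single point and then integrate the Codazzi equation. The long time limit is computed at the end.

\begin{Notation}
Let $J$ be the space of Hermitian $n\times n$ matrices, with $\langle x,y\rangle:=\tr(xy)$, the product $x\circ y:=\frac12(xy+yx)$ and the unit $I$. Let $Z(x)\subset J$ be the space of matrices commuting with $x$. A \emph{frame} is an $n$-tuple $(q_1,\dots,q_n)$ of mutually orthogonal rank one projections in $J$.
\end{Notation}

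We will use the identity
\begin{equation}\label{eq:assoc}
y\circ(z\circ w)-z\circ(y\circ w)=\tfrac14[[y,z],w].
\end{equation}
Moreover, if a symmetric bilinear map $\beta$ on $J$ vanishes on all pairs of orthogonal rank one projections, the spectral theorem gives $\beta(x,x)=\beta(I,x^2)$, and so
\begin{equation}\label{eq:zero}
\beta(x,y)=\beta(I,x\circ y).
\end{equation}

We identify $x\in J$ with the tangent vector $\ii Ux$ at $U$. The derivative of the field $\ii Uy$ in the direction $x$ is $-Uxy=\ii U\cdot\frac\ii2[x,y]-U(x\circ y)$. Hence $\nabla_xy=\frac\ii2[x,y]$ for left invariant fields, and $I$, $\tr$ and $\circ$ are parallel. The second fundamental form of $\iota$ is $\phi_0(x\circ y)$ with $\phi_0(a):=-Ua$. The same computation shows that $\phi_0$ is a parallel isometry onto the normal bundle. Comparing Gauss equations, we see that the second fundamental form $\alpha$ of any isometric immersion of $U(n)$ into a Euclidean space satisfies
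\begin{equation}\label{eq:gauss}
\begin{split}
\langle\alpha(x,y),\alpha(z,w)\rangle-\langle\alpha(z,y),\alpha(x,w)\rangle
&=\langle x\circ y,z\circ w\rangle-\langle z\circ y,x\circ w\rangle\\
&=-\tfrac14\tr([x,z][y,w]).
\end{split}
\end{equation}

\subsection{Solutions of the Gauss Equation}\label{sec:gauss}

In this subsection we assume that $n\ge10$, that $W$ is a Euclidean space with $\dim W\le n^2$, and that $\alpha:J\times J\to W$ is a symmetric bilinear solution of \eqref{eq:gauss} with
\begin{equation}\label{eq:def}
\alpha(v,v)\ne0\qquad\text{for all }v\ne0 .
\end{equation}
We write $\alpha_x:=\alpha(x,\cdot):J\to W$.

\begin{Lem}\label{lem:basic}
\begin{enumerate}[a)]
\item If $[x,z]=0$, then $\alpha_x^T\alpha_z=\alpha_z^T\alpha_x$.
\item If $y,w\in\ker\alpha_x$, then $x$ commutes with $[y,w]$.
\item If $q$ is a rank one projection and $\dim\ker\alpha_q\ge(n-1)(n-2)$, then $\ker\alpha_q\subseteq Z(q)$.
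\end{enumerate}
\end{Lem}
\begin{proof}
Parts a) and b) are immediate from \eqref{eq:gauss}. For c), let $q$ project onto the first coordinate and write the elements of $\ker\alpha_q$ as
$aI+\left(\begin{smallmatrix}0&u^*\\u&Y\end{smallmatrix}\right)$.
By b), any two of them satisfy $Yu'=Y'u$. Let $j$ be the dimension of the complex span of the vectors $u$ which occur. For an element with $u=0$, the block $Y$ vanishes on this span. Hence $\dim\ker\alpha_q\le2j+1+(n-1-j)^2$. For $1\le j\le n-1$, this convex function of $j$ is at most $(n-2)^2+3<(n-1)(n-2)$. So $j=0$.
\end{proof}

\begin{Notation}
Given a frame, let $\fa$ be its span and write matrices in a unitary basis adapted to it. For $i\ne j$, let $\fg_{ij}\subset J$ be the real plane of matrices supported in the entries $(i,j)$ and $(j,i)$. Define the \emph{root} $\gamma_{ij}\in\fa^*$ by $\gamma_{ij}(a):=a_{ii}-a_{jj}$. For $S\subseteq\{1,\dots,n\}$ put
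\[
\fb_S:=\spn(I,\,q_k:k\notin S),\qquad D_S:=\spn(\gamma_{ij}:i,j\in S),\qquad K_S:=\bigcap_{b\in\fb_S}\ker\alpha_b .
\]
The frame is \emph{generic} if, for every $S$, the dimension of $K_S$ is minimal among all frames.
\end{Notation}

The space $D_S$ is the annihilator of $\fb_S$ in $\fa^*$. We abbreviate $\{i,j\}$ to $ij$ in subscripts, so $\fb_{ij}=\ker\gamma_{ij}$. For $0\ne z\in\fg_{ij}$ and $a\in\fa$ we have
\begin{equation}\label{eq:root}
[a,z]=\gamma_{ij}(a)[q_i,z],\qquad[q_i,z]^2=-|z_{ij}|^2(q_i+q_j)\ne0 .
\end{equation}
The frames form a connected real analytic manifold, so generic frames are dense. Permuting a frame shows that the minimal dimension of $K_S$ depends only on $|S|$. For the next three lemmas, fix a generic frame. Also fix an $h\in\fa$ with distinct eigenvalues such that $\alpha_h$ has maximal rank among the $\alpha_a$ with $a\in\fa$.

\begin{Lem}\label{lem:bij}
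The map $\alpha_h$ is bijective. The spaces $W_{ij}:=\alpha_hK_{ij}$ with $i<j$ are mutually orthogonal and have a common dimension $r$. If $r\ge2$, then $K_{ij}\subseteq\fa+\fg_{ij}$.
\end{Lem}
\begin{proof}
We use twice the elementary fact that
\begin{equation}\label{eq:rank}
\rank(A+sB)\le\rank A\ \text{ for all }s\in\R\quad\Longrightarrow\quad B\ker A\subseteq\im A .
\end{equation}
For $v\in\ker\alpha_h$ and $a\in\fa$, the vector $\alpha_av$ lies in $\im\alpha_h$ by \eqref{eq:rank}, and it is orthogonal to $\im\alpha_h$ by Lemma~\ref{lem:basic}\,a). So it vanishes, and $\ker\alpha_h=K_\emptyset=:K$. This is the argument of \cite{Moore}. It follows that $r=\dim K_{ij}-\dim K$ does not depend on the pair.

Let $v\in K_{ij}$ and $w\in K_{kl}$ with $\{i,j\}\ne\{k,l\}$. Choose $a\in\ker\gamma_{ij}$ with $\gamma_{kl}(a)=\gamma_{kl}(h)$. Then
\[
\langle\alpha_hv,\alpha_hw\rangle=\langle\alpha_hv,\alpha_aw\rangle=\langle\alpha_av,\alpha_hw\rangle=0 ,
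\]
which proves the orthogonality. Next we show that $K\subseteq\fa$.

\textit{Case 1} ($r\ge2$). The kernel of $\alpha_{q_k}$ contains all $K_{ij}$ with $i,j\ne k$, so its dimension is at least $2\binom{n-1}2$. By Lemma~\ref{lem:basic}\,c) it lies in $Z(q_k)$. Intersecting over $k$ gives $K\subseteq\fa$, and intersecting over $k\ne i,j$ gives $K_{ij}\subseteq\fa+\fg_{ij}$.

\textit{Case 2} ($r\le1$). For $z\in\fg_{ij}$ and $s\in\R$, the space $\fb_{ij}+\R(h+sz)$ is the span of a frame. By genericity, the kernel of $\alpha_{h+sz}$ on $K_{ij}$ has dimension at least $\dim K$. So \eqref{eq:rank}, applied on $K_{ij}$, gives $\alpha(\fg_{ij},K)\subseteq W_{ij}$. Let $v\in K$. Since $\dim W_{ij}\le1$, the kernel of $\alpha_v$ contains some $0\ne z\in\fg_{ij}$. It also contains $q_i$. By Lemma~\ref{lem:basic}\,b) and \eqref{eq:root}, $v$ commutes with $q_i+q_j$. This holds for all pairs, so $v\in\fa$.

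In both cases every $v\in K$ satisfies $\alpha(v,v)=0$. So $K=0$ by \eqref{eq:def}, and $\alpha_h$ is bijective because $\dim W\le\dim J$.
\end{proof}

By Lemma~\ref{lem:basic}\,a), the operators $\alpha_h^{-1}\alpha_a$ with $a\in\fa$ are self-adjoint for the inner product $\langle\alpha_h\cdot,\alpha_h\cdot\rangle$ and commute. Hence there is a finite set of \emph{weights} $\chi\in\fa^*$ with $\chi(h)=1$ such that
\[
J=\bigoplus_\chi V_\chi,\qquad V_\chi:=\{v:\alpha(a,v)=\chi(a)\alpha_hv\text{ for all }a\in\fa\}\ne0 ,
\]
and $W$ is the orthogonal sum of the spaces $\alpha_hV_\chi$. For $v\in V_\chi$, $w\in V_\psi$ and $z\in\fg_{ij}$, inserting $(a,v,z,w)$ into \eqref{eq:gauss} gives the following identity in $\fa^*$:
\begin{equation}\label{eq:key}
\langle\alpha_hv,\alpha_zw\rangle\,\chi-\langle\alpha_zv,\alpha_hw\rangle\,\psi=-\tfrac14\tr([q_i,z][v,w])\,\gamma_{ij}.
\end{equation}
The coefficient of $\psi$ must vanish unless $\psi\in\spn(\chi,\gamma_{ij})$. Therefore
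\begin{equation}\label{eq:move}
\alpha(\fa+\fg_{ij},V_\chi)\subseteq\bigoplus_{\psi\in\spn(\chi,\gamma_{ij})}\alpha_hV_\psi .
\end{equation}

\begin{Lem}\label{lem:noweight}
If $|S|\le n-3$, then $D_S$ contains no weight.
\end{Lem}
\begin{proof}
Let $m_S$ be the total dimension of those $V_\chi$ for which $\chi(I)=0$ and $\{k:\chi(q_k)\ne0\}=S$. Since $K_S=\bigoplus_{\chi\in D_S}V_\chi$, we have $\dim K_S=\sum_{S'\subseteq S}m_{S'}$. By induction on $|S|$, the number $m_S$ depends only on $|S|$. As $\sum_Sm_S\le n^2<\binom n3$, it vanishes for $3\le|S|\le n-3$. It also vanishes for $|S|\le1$, because weights are nonzero. So a weight in $D_S$ with $|S|\le n-3$ is a multiple of a root, and it remains to show that $r=\dim K_{ij}$ is zero.

Assume $r\ge1$. Then $K_{ij}$ is the weight space of a multiple of $\gamma_{ij}$. We claim that $K_{ij}\subseteq\fa+\fg_{ij}$. By Lemma~\ref{lem:bij} we may suppose $r=1$. Let $0\ne w\in K_{ij}$, and let $\{k,l\}$ be disjoint from $\{i,j\}$. The only weights in $\spn(\gamma_{ij},\gamma_{kl})$ are multiples of these two roots. So by \eqref{eq:move}, $\alpha_w$ maps the three-dimensional space $\fg_{kl}+\R q_i$ into the plane $W_{ij}+W_{kl}$. Since $\alpha_wq_i\ne0$, the kernel of $\alpha_w$ contains some $z+sq_i$ with $0\ne z\in\fg_{kl}$. It also contains $q_k$. By Lemma~\ref{lem:basic}\,b) and \eqref{eq:root}, $w$ commutes with $q_k+q_l$. Varying the pair, we find that $w$ commutes with every $q_k$ with $k\ne i,j$, which proves the claim.

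Choose $0\ne w_{ij}\in K_{ij}$ for all $i<j$. By the claim and \eqref{eq:move}, $\alpha(w_{ij},w_{ij})\in W_{ij}$. For two different ones $w,w'$ among these vectors, \eqref{eq:gauss} gives
\[
\tfrac14|[w,w']|^2=\langle\alpha(w,w),\alpha(w',w')\rangle-|\alpha(w,w')|^2=-|\alpha(w,w')|^2 .
\]
So the $w_{ij}$ are $\binom n2>n$ linearly independent commuting Hermitian matrices. This is impossible.
\end{proof}

\begin{Lem}\label{lem:frame}
There are $s_1,\dots,s_n\in\R$ such that $\alpha(q_i+s_iI,q_j+s_jI)=0$ for all $i\ne j$. Moreover, $\alpha_I$ is bijective.
\end{Lem}
\begin{proof}
\textit{Step 1: $\fa$ is spanned by weight vectors.} Let $2\le|S|\le n-3$. Call weights $\chi$ and $\psi$ \emph{$S$-equivalent} if $\psi\in\R\chi+D_S$. By Lemma~\ref{lem:noweight} this is an equivalence relation. Let $\pi_\chi^S$ be the projection onto the sum of the weight spaces in the class of $\chi$, along the other weight spaces.

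Let $v,w$ be weight vectors from different classes, and let $y,y'\in\fa+\sum_{i,j\in S}\fg_{ij}$. By \eqref{eq:move}, $\alpha(y,v)\perp\alpha(y',w)$ and $\alpha(y',v)\perp\alpha(y,w)$. So \eqref{eq:gauss} gives $\tr([y,y'][v,w])=0$. The matrices $\ii[y,y']$ span the space $J_S$ of traceless Hermitian matrices supported in $S\times S$. Hence for $z\in J_S$, different classes are orthogonal for the alternating form $\tr(z[\cdot,\cdot])$. The radical of this form is $Z(z)$, and so
\begin{equation}\label{eq:inv}
\pi_\chi^SZ(z)\subseteq Z(z)\qquad\text{for all }z\in J_S .
\end{equation}

If $|S|=4$ and $k\in S$, then $Z(q_k)=\sum_{l\in S\setminus\{k\}}Z(q_k-q_l)$, so $\pi_\chi^S$ preserves $Z(q_k)$. Take two such sets with $S\cap S'=\{k\}$. Then $D_S\oplus D_{S'}=D_{S\cup S'}$, and this space does not contain $\chi$ because $7\le n-3$. So $(\R\chi+D_S)\cap(\R\chi+D_{S'})=\R\chi$, which means that $\pi_\chi^S\pi_\chi^{S'}$ is the projection onto $V_\chi$. This projection therefore preserves each $Z(q_k)$, and thus their intersection $\fa$.

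\textit{Step 2: the weight vectors in $\fa$.} Let $u_1,\dots,u_n$ be a basis of $\fa$ with $u_m\in V_{\chi_m}$. We have $\chi_l(u_m)\alpha_hu_l=\alpha(u_l,u_m)=\chi_m(u_l)\alpha_hu_m$. For $l\ne m$ this forces $\alpha(u_l,u_m)=0$ and $\chi_l(u_m)=0$, while $\chi_m(u_m)\ne0$ by \eqref{eq:def}. So the $\chi_m$ form the dual basis, up to scaling.

Let $\gamma=\gamma_{ij}$. As $\gamma$ is not a multiple of a weight, it is nonzero on at least two basis vectors $u_l,u_m$. For $0\ne z\in\fg_{ij}$ we have $\ker\gamma=\fa\cap Z(z)$. By \eqref{eq:inv} and Step~1, this space is preserved by $\pi_{\chi_l}^{\{i,j\}}$. It contains $\gamma(u_m)u_l-\gamma(u_l)u_m$ but not $u_l$, so $\chi_l$ and $\chi_m$ are $\{i,j\}$-equivalent. Then $\gamma\in\spn(\chi_l,\chi_m)$. Thus each root is nonzero on exactly two basis vectors.

The vectors $d_i:=(\gamma_{in}(u_m))_m\in\R^n$ with $i<n$ are linearly independent. We have just shown that they and their pairwise differences have supports of size two. So any two supports meet. They are not all contained in a set of three indices, so they have a common index, which we may take to be $n$. If $d_i$ and $d_j$ have different supports, their $n$-th entries agree. Since different supports do occur, all $d_i$ have the same $n$-th entry. Then no two of them have the same support, and after renumbering the $u_m$ the support of $d_i$ is $\{i,n\}$. It follows that $\gamma_{jk}(u_i)\ne0$ exactly if $i\in\{j,k\}$. After scaling, $u_i=q_i+s_iI$.

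\textit{Step 3: $\alpha_I$ is bijective.} We must show that no weight vanishes on $I$. Since $\sum_mu_m$ is a multiple of $I$, we have $\chi_i(I)\ne0$ for all $i$. Suppose that $\psi(I)=0$ and $0\ne w\in V_\psi$. Then $w\notin\fa$, so $w$ has a nonzero component $z$ in some $\fg_{ij}$. Since $\tr([q_i,z][u_i,w])=\tr([q_i,z]^2)\ne0$, equation \eqref{eq:key} gives $\gamma_{ij}\in\spn(\chi_i,\psi)$. Evaluating at $I$ shows that $\gamma_{ij}$ is a multiple of $\psi$. This contradicts Lemma~\ref{lem:noweight}.
\end{proof}

Now we let the frame vary.

\begin{Thm}\label{thm:gauss}
Under the assumptions of this subsection, $\dim W=n^2$ and
\[
\alpha(x,y)=\phi(Px\circ Py),\qquad Px=x+\ell(x)I,
\]
for a linear isometry $\phi:J\to W$ and a linear form $\ell$ with $1+\ell(I)\ne0$. For a smooth family of such $\alpha$, both $\ell$ and $\phi$ can be chosen to vary smoothly.
\end{Thm}
\begin{proof}
By Lemma~\ref{lem:frame}, every generic frame satisfies
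\begin{equation}\label{eq:s}
\alpha_I^{-1}\alpha(q_i,q_j)=-s_jq_i-s_iq_j-s_is_jI\qquad(i\ne j).
\end{equation}
The matrices $q_i,q_j,I$ are linearly independent. So by continuity, numbers $s_i$ satisfying \eqref{eq:s} exist for every frame, and $s_i$ is determined by $q_i$ and any one other member of the frame. If $q'$ and $q''$ are rank one projections orthogonal to $q$, there is a fourth one orthogonal to all three. It follows that $s_i=s(q_i)$ depends on $q_i$ alone.

Fix $q'$ and put $u:=q'+s(q')I$. For all $q$ orthogonal to $q'$ we have $s(q)u=-\alpha_I^{-1}\alpha(q,u)$, and the right side is linear in $q$. So the function $\xi\mapsto|\xi|^2s(\xi\xi^*/|\xi|^2)$ is a Hermitian form on every hyperplane of $\C^n$. Sesquilinearity of its polarization is a condition on three vectors at a time, so it is a Hermitian form on $\C^n$. Thus $s$ extends to a linear form on $J$.

Put $Qx:=x+s(x)I$. For a generic frame, $QI=\sum_iu_i\ne0$. So $Q$ is invertible, and $P:=Q^{-1}$ has the stated form. By \eqref{eq:zero},
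\[
\alpha(Qx,Qy)=\phi(x\circ y)\qquad\text{with}\qquad\phi(a):=\alpha(QI,Qa).
\]
This formula and \eqref{eq:s} also give the smooth dependence.

It remains to show that $B(a,b):=\langle\phi a,\phi b\rangle-\langle a,b\rangle$ vanishes. Since $Q$ does not change commutators, \eqref{eq:gauss} shows that $B(x\circ y,z\circ w)$ is symmetric in all four arguments. Taking $w=I$ gives $B(x\circ y,z)=B(x,y\circ z)$. Hence $B(x,y\circ(z\circ w))$ is symmetric in $y$ and $z$, and $B(x,[[y,z],w])=0$ by \eqref{eq:assoc}. These double commutators span the traceless matrices, so $B(a,b)=c\tr(a)\tr(b)$ for some $c$. Finally, $c=B(q_1\circ q_1,q_2\circ q_2)=B(q_1\circ q_2,q_1\circ q_2)=0$.
\end{proof}

\subsection{Uniqueness of the Isometric Embedding}

Let $n\ge10$, and let $f:U(n)\to\R^N$ be an isometric immersion with $N\le2n^2$. Let $\mathcal{O}$ be the open set on which its second fundamental form $\alpha$ satisfies \eqref{eq:def}. At a maximum of $|f|^2$ we have $\langle f,\alpha(v,v)\rangle\le-|v|^2$, so $\mathcal{O}$ is not empty. By Theorem~\ref{thm:gauss}, $N=2n^2$, and on $\mathcal{O}$ we obtain a smooth $1$-form $\ell$ and a smooth isometry $\phi$ from the tangent bundle onto the normal bundle. The Gauss equation cannot determine $\ell$, so we turn to the Codazzi equation.

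\begin{Lem}\label{lem:codazzi}
There is a smooth vector field $b$ on $\mathcal{O}$ such that
\[
(\nabla_z\ell)(x)=\langle\phi b,\alpha(z,x)\rangle,\qquad(\nabla_z\phi)a=\phi\big(\langle b,a\rangle Pz-\langle Pz,a\rangle b\big).
\]
\end{Lem}
\begin{proof}
With $Q=P^{-1}$, put $\beta(z,x):=(\nabla_{Qz}\ell)(Qx)$ and $\omega_z:=\phi^{-1}\nabla_{Qz}\phi$. Each $\omega_z$ is skew-symmetric. The Codazzi equation says that
\begin{equation}\label{eq:codazzi}
\phi^{-1}(\nabla_{Qz}\alpha)(Qx,Qy)=\omega_z(x\circ y)+\beta(z,x)y+\beta(z,y)x
\end{equation}
is symmetric in $x,y,z$. Let $x,y,z$ be mutually orthogonal rank one projections. Exchanging $x$ and $z$ and comparing the coefficients of $x$ gives $\beta(z,y)=0$. Next let $x,z$ be arbitrary rank one projections, and let $y$ be one which is orthogonal to both. Then \eqref{eq:codazzi} equals $\beta(z,x)y$, so $\beta$ is symmetric. By \eqref{eq:zero}, $\beta(x,y)=\langle b,x\circ y\rangle$ for a vector field $b$. This is the first formula.

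The operator $\omega_z'(a):=\omega_z(a)-\langle b,a\rangle z+\langle z,a\rangle b$ is skew-symmetric, and by \eqref{eq:codazzi} the expression $\omega_z'(x\circ y)$ is symmetric in $x,y,z$. Therefore
\[
\langle\omega_z'(x\circ y),v\circ w\rangle=-\langle\omega_z'(v\circ w),x\circ y\rangle
\]
is symmetric in $(z,x,y)$ and in $(z,v,w)$, hence in all five arguments. It also changes sign when the two pairs are exchanged, so it vanishes. Taking $y=w=I$ gives $\omega'=0$, which is the second formula.
\end{proof}

\begin{Thm}\label{thm:rigid}
Let $n\ge10$, and let $f:U(n)\to\R^N$ be a smooth isometric immersion with $N\le2n^2$. Then $N=2n^2$, and $f$ is the inclusion $\iota$ followed by an isometry of $\R^{2n^2}$.
\end{Thm}
\begin{proof}
On $\mathcal{O}$ put $\rho:=1+\ell(I)$, so that $PI=\rho I$. With $\ell^\sharp$ the vector field dual to $\ell$, define three $\R^N$-valued functions by
\[
u:=df(I),\qquad m:=\phi(I),\qquad Y:=df(\ell^\sharp)+\phi b .
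\]
Since $I$ is parallel, the Gauss and Weingarten formulas and Lemma~\ref{lem:codazzi} give
\begin{equation}\label{eq:struct}
\begin{gathered}
du(z)=\rho\,\phi(Pz),\qquad d\rho(z)=\rho\,\langle b,Pz\rangle,\qquad\langle dY(z),df(x)\rangle=0,\\
dm(z)=-df(P^TPz)+\phi\big(\tr(b)Pz-\tr(Pz)b\big).
\end{gathered}
\end{equation}

\textit{Step 1: integration of $Y$.} As $dY$ takes normal values, $dY=\phi AP$ for a field $A$ of endomorphisms. Differentiating $\langle dY(z),df(x)\rangle=0$ covariantly in a direction $y$ gives $\langle dY(z),\alpha(y,x)\rangle=-\langle\nabla dY(y,z),df(x)\rangle$, which is symmetric in $y$ and $z$. This means that $(Az)\circ y=(Ay)\circ z$ for all $y,z$. Taking $y=I$ gives $Az=c\circ z$ with $c:=AI$. Then \eqref{eq:assoc} gives $[[y,z],c]=0$ for all $y,z$, so $c\in\R I$. Hence $dY=k\,du$ for a function $k$. Now $dk\wedge du=0$ and $du$ is injective, so $dk=0$. On a component $\mathcal{O}_0$ of $\mathcal{O}$ we thus have
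\[
Y=ku+Y_0\qquad\text{with constants }k\in\R,\ Y_0\in\R^N .
\]

\textit{Step 2: $\mathcal{O}_0=U(n)$.} Since $|u|^2=n$ and $|Y|^2=|\ell|^2+|b|^2$, both $\ell$ and $b$ are bounded on $\mathcal{O}_0$. By \eqref{eq:struct}, so is $d\ln|\rho|$. If $\mathcal{O}_0\ne U(n)$, there is a geodesic segment which lies in $\mathcal{O}_0$ except for an endpoint outside $\mathcal{O}$. Along it, $P^{-1}=\mathrm{id}-\rho^{-1}\ell(\cdot)I$ stays bounded. So $|\alpha(v,v)|=|(Pv)^2|\ge\varepsilon|v|^2$ for a fixed $\varepsilon>0$. By continuity the endpoint lies in $\mathcal{O}$, a contradiction.

\textit{Step 3: $Y_0=0$.} We have $P^TI=I+n\ell^\sharp$. So \eqref{eq:struct} gives $dm(I)=\rho(\tr(b)m-u-nY)$ and $d\rho(I)=\rho^2\tr(b)$. Therefore
\[
d(m/\rho)(I)=-u-nY=-(1+nk)\,df(I)-nY_0 .
\]
The integral curves $\theta\mapsto e^{\ii\theta}U$ of the field $I$ are closed. Integrating over one of them gives $Y_0=0$. Hence $b=0$ and $\ell=k\tr$. Thus $\phi$ is parallel, $\rho$ is constant, and $P$ is the identity on traceless matrices.

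\textit{Step 4: conclusion.} Now \eqref{eq:struct} reads $dm=-df-\frac{\rho^2-1}n\,u\tr$. The parallel $1$-form $\tr$ is closed and $du\wedge\tr\ne0$, so taking the exterior derivative gives $\rho=\pm1$.

Consider the covering $\R\times SU(n)\to U(n)$, $(\theta,g)\mapsto e^{\ii\theta}g$. The map $(\theta,g)\mapsto(\rho\theta,g)$ is an isometry of the cover with differential $P$. So $f_\rho(\theta,g):=e^{\ii\rho\theta}g$ is an isometric immersion with second fundamental form $\phi_1(Px\circ Py)$, where $\phi_1$ is a parallel isometry onto its normal bundle. Then $\phi\phi_1^{-1}$ identifies the normal bundles of $f_\rho$ and of the lift of $f$, preserving metrics, connections and second fundamental forms. By the uniqueness part of the fundamental theorem of submanifolds \citep[Chapter~1]{DT}, these two immersions differ by an isometry of $\R^{2n^2}$. The points $(0,I)$ and $(2\pi/n,e^{-2\pi\ii/n}I)$ both lie over $I$, but $f_{-1}$ takes different values at them. So $\rho=1$, and $f_1$ is the lift of $\iota$.
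\end{proof}

\subsection{The Long Time Limit}

The inclusion of $U(n)$ is an embedding by first eigenfunctions, but it does not use all of them.

\begin{Lem}\label{lem:psi}
For $n\ge2$, the first eigenmap of $U(n)$ is $\Psi(U)=(\sqrt{2n}\,U,\sqrt2\det U)\in\C^{n\times n}\times\C$.
\end{Lem}
\begin{proof}
By the Peter--Weyl theorem and Freudenthal's formula, $L^2(U(n))$ is spanned by the matrix coefficients of the irreducible representations, and on those with highest weight $\kappa_1\ge\dots\ge\kappa_n$, $\kappa_j\in\mathbb{Z}$, the operator $-\Delta$ acts by
\[
\sum_j\kappa_j^2+\sum_{j<k}(\kappa_j-\kappa_k).
\]
If the $\kappa_j$ are not all equal, this is at least $1+(n-1)=n$, with equality only for the standard representation and its dual. If they are all equal, it is $n\kappa_1^2$. So the first eigenspace is spanned by the real and imaginary parts of the entries and of the determinant. Schur's orthogonality relations give the normalization.
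\end{proof}

\begin{Thm}\label{thm:counter}
Let $n\ge2$.
\begin{enumerate}[1)]
\item There are random variables $X$ on $U(n)$ with two values, both arbitrarily close to $I$, such that $E^\iota(X)=\{I\}$, while $E_t(X)=\{\mu_t\}$ for large $t$ and $\mu_t\to\mu\ne I$.
\item $U(n)$ has no compatible embedding into a Euclidean space of any dimension.
\item For $n\ge10$, $U(n)$ is a counterexample to \citet[Conjecture~4.1]{DE}. This holds even if the conjecture is read as asserting only that the limit is a subset of the extrinsic mean set.
\end{enumerate}
\end{Thm}
\begin{proof}
For small $\varepsilon>0$ put $w:=1/(1+2\cos\varepsilon)$. Let $X=e^{\ii\Theta}I$, where $\Theta=2\varepsilon$ with probability $w$ and $\Theta=-\varepsilon$ otherwise. Then
\[
\E[\sin\Theta]=0,\qquad\E[\sin n\Theta]=2w\sin(n\varepsilon)\big(\cos(n\varepsilon)-\cos\varepsilon\big)\ne0 .
\]
So $\E[X]$ is a positive multiple of $I$, and $E^\iota(X)=\{I\}$. The map $\Psi$ is an embedding of constant norm, and $\E[\Psi(X)]\to\Psi(I)$ as $\varepsilon\to0$. So for small $\varepsilon$, the function $F_X$ has a unique maximizer $\mu$, and the maximum is nondegenerate. By Theorem~\ref{thm:lead}, $E_t(X)=\{\mu_t\}$ for large $t$ and $\mu_t\to\mu$. By Lemma~\ref{lem:psi},
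\[
F_X(e^{\ii\theta}I)=2n^2\,\E[\cos(\theta-\Theta)]+2\,\E[\cos(n\theta-n\Theta)].
\]
The derivative at $\theta=0$ is $2n\E[\sin n\Theta]\ne0$, so $\mu\ne I$. This proves 1).

Suppose that $U(n)$ were a Riemannian product of two manifolds of positive dimension. The tangent spaces of the factors at $I$ would be invariant under the restricted holonomy group, which is $SU(n)$ acting by conjugation. So the factors through $I$ would be the center and $SU(n)$. These meet in $n$ points instead of one, a contradiction. Moreover, $|d\Psi(x)|^2=2n|x|^2+2(\tr x)^2$, so no multiple of $\Psi$ is isometric. Now 2) follows from Theorem~\ref{thm:class}.

For $n\ge10$, Theorem~\ref{thm:rigid} shows that $\iota$ is a smooth isometric embedding of least dimension, and that it is the only one up to Euclidean isometries. So the hypothesis of the conjecture holds. For $X$ as in 1), the sets $E_\infty^{lower}(X)=E_\infty^{upper}(X)=\{\mu\}$ are disjoint from $E^\iota(X)$. This proves 3).
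\end{proof}

\section{Outlook}
\label{sec:outlook}

The long time limit of diffusion means is governed by the first eigenmap, which need not be related to an isometric embedding of least dimension. On every compact homogeneous space, the limit consists of extrinsic means for $\Psi$. For unitary data, this amounts to averaging the matrices together with their determinants and projecting back. Theorem~\ref{thm:class} shows exactly when an isometric embedding can play this role.

Some questions remain open. Like the circle, $U(n)$ has a local flat factor, and we do not decide whether the conjecture becomes true for symmetric spaces of compact type. By Theorems~\ref{thm:hausdorff} and~\ref{thm:class}, this is now a purely geometric question: must a unique isometric embedding of least dimension of such a space be a product of rescaled first eigenmaps? The bound $n\ge10$ comes from the combinatorial arguments in Section~\ref{sec:gauss} and may not be sharp. Finally, the proof of Theorem~\ref{thm:hausdorff} uses that the spectrum lies in a finitely generated semigroup. We do not know whether diffusion mean sets converge on every compact real analytic manifold.

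\end{document}
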